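# Limits of Pareto Optimization with Guessing for Approximately Submodular Subset Selection with a Linear Cost Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

For monotone submodular subset selection with a linear cost constraint, Liu and Qian (2025) proved that the evolutionary algorithm POMC achieves ratio $1/2$. Their algorithm EPOL guesses one item and achieves $0.6174$, at the price of a factor $n$ in running time. We ask how much any algorithm can achieve at these prices.

Assume only that the submodularity inequality holds toward an optimal solution, up to a factor $\gamma\in(0,1]$. For bounded integer budgets and every $k\ge0$, we characterize the best ratio obtainable with $o(n^{k+2})$ evaluations. Pareto optimization with $k$ guesses attains it with $O(n^{k+1})$ expected evaluations. On this class, POMC is therefore optimal among subquadratic algorithms. At $\gamma=1$ its ratio $1/2$ is exact, and no subcubic algorithm reaches $0.6174$.

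For the standard submodularity ratio, the same thresholds hold to first order as $\gamma\to0$. Subquadratic and subcubic algorithms then obtain at most $0.633\gamma$ and $0.891\gamma$, whereas polynomial algorithms obtain $(1-o(1))\gamma$. For exactly submodular objectives, known algorithms rule out such worst-case bounds. There we show that EPOL's guarantee on instances with a heavy optimal item still needs $\Omega(n^2)$ evaluations.

## 1. Introduction

Subset selection asks for the most valuable set that a budget can pay for. Given a ground set $V$ of $n$ items, a monotone objective $f$, item costs $c(v)$ and a budget $B$, the task is to find

$$\arg\max_{X\subseteq V} f(X)\quad\text{s.t.}\quad c(X)=\sum_{v\in X}c(v)\le B. \tag{1}$$

In maximum coverage and influence maximization, $f$ is submodular. In feature selection it is only approximately so, and the deviation is measured by the submodularity ratio $\gamma$ (Das & Kempe, 2011).

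For submodular $f$, greedy algorithms improve as they guess more items of an optimal solution. Greedy$^+$ achieves $1/2$ without guessing (Yaroslavtsev et al., 2020), and one guess gives $0.6174$ (Feldman et al., 2023). The optimal ratio $1-1/e$ was obtained with three guesses (Sviridenko, 2004) and later with two (Kulik et al., 2021; Feldman et al., 2023). Jiang et al. (2026) recently reached it with $O(n^2)$ evaluations, and proved that deterministic algorithms need $\Omega(n^{4/3})$ to reach it exactly. For fixed $\epsilon>0$, the ratio $1-1/e-\epsilon$ takes only nearly linear time (Ene & Nguyen, 2019).

Evolutionary algorithms have followed a similar path. Qian et al. (2017) introduced POMC for objectives that need not be submodular. For submodular ones, Liu and Qian (2025) raised its guarantee to $1/2$. They also proposed EPOL, which runs POMC once for each guessed item and achieves $0.6174$.

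Each guess multiplies the running time by $n$, so it is natural to ask whether this price is necessary. For submodular objectives, Ene and Nguyen's algorithm shows that in principle it is not. Under a cardinality constraint it is not necessary for any $\gamma$: the ratio $1-e^{-\gamma}-\epsilon$ takes $O(n\log(1/\epsilon))$ evaluations, and no polynomial algorithm beats $1-e^{-\gamma}$ (Harshaw et al., 2019). We show that the answer changes when linear costs are combined with relaxed submodularity. Our contributions are as follows.

- **Exact thresholds.** Call an instance *$\gamma$-anchored* if the submodularity inequality holds toward an optimal solution, up to a factor $\gamma$. We define a number $\rho_k(\gamma)$ by a recursion on costs. Beating it on these instances needs $\Omega(n^{k+2})$ evaluations (Theorem 3.1). For bounded integer budgets, Pareto optimization with $k$ guesses attains it with $O(n^{k+1})$ expected evaluations (Theorem 4.1). For $k=0$ this algorithm is POMC itself.
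- **The standard submodularity ratio.** The same thresholds hold to first order as $\gamma\to0$ (Theorem 3.2). For small $\gamma$, reaching $90\%$ of $1-e^{-\gamma}$ needs $\Omega(n^3)$ evaluations. For every $\gamma\le1/2$, some ratio below $1-e^{-\gamma}$ needs $\Omega(n^2)$.
- **Submodular objectives.** If an optimal item carries a fraction $t$ of the optimal value, EPOL guarantees $(1+t)/2$. For every $t\in(1-\ln2,1)$, this guarantee needs $\Omega(n^2)$ evaluations (Theorem 3.3).

*Table 1. Best possible ratio for bounded integer budgets. In each row the upper and lower bounds meet at one threshold, which lies in the stated range (Theorem 5.1).*

| Evaluations | Optimal algorithm | Anchored, $\gamma=1$ | Ratio divided by $\gamma$ as $\gamma\to0$, anchored or standard |
|---|---|---|---|
| $o(n^2)$ | POMC | $1/2$ | $[1/2,\ 0.6322]$ |
| $o(n^3)$ | one guess | $[0.527,\ 0.6155]$ | $[3/4,\ 0.8905]$ |
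| $o(n^4)$ | two guesses | $[0.600,\ 1-1/e]$ | $[11/12,\ 1]$ |
| polynomial | three guesses | $1-1/e$ | $1$ |

We know of no earlier superlinear lower bound for a constant ratio below $1-e^{-\gamma}$ on this problem. The hard functions in the first two contributions are not submodular. We also make no lower-bound claim for the diminishing-returns ratio of Qian et al. (2017), which is a stronger assumption than the submodularity ratio.

## 2. Preliminaries

Throughout, $f$ is monotone, $f(\emptyset)=0$, and costs are positive. We write $f(v\mid X)=f(X\cup v)-f(X)$ and $\delta=\min_v c(v)$. A set is *feasible* if its cost is at most $B$.

**Definition 2.1.** Let $\gamma\in(0,1]$. The function $f$ is *$\gamma$-weakly submodular* if for all $X\subseteq Y$,

$$\sum_{v\in Y\setminus X}f(v\mid X)\ge\gamma\,\big(f(Y)-f(X)\big). \tag{2}$$

An instance of Eq. (1) is *$\gamma$-anchored* if it has an optimal solution $X^*$ such that for all $X$,

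$$\sum_{v\in X^*\setminus X}f(v\mid X)\ge\gamma\,\big(f(X^*)-f(X)\big). \tag{3}$$

For $\gamma=1$, Eq. (2) is submodularity. Taking $Y=X\cup X^*$ shows that Eq. (2) implies Eq. (3), the inequality from which greedy analyses usually start.

Algorithms may be randomized, know the costs, and may evaluate $f$ on any set, feasible or not.

**Definition 2.2.** A ratio $\rho$ *needs $\Omega(n^r)$ evaluations* on a class of instances if there is $\beta>0$ with the following property. For all large $n$, every algorithm making at most $\beta n^r$ evaluations has expected ratio below $\rho$ on some instance of the class with $n$ items.

### 2.1. Previous Algorithms

A set $X$ *weakly dominates* $X'$ if $f(X)\ge f(X')$ and $c(X)\le c(X')$. It *dominates* $X'$ if one of these inequalities is also strict.

POMC starts from the population $\{\emptyset\}$. In each iteration it selects a member uniformly at random and flips the membership of each item independently with probability $1/n$. A feasible offspring is then *offered* to the population. It enters unless some member dominates it, and on entering it removes the members that it weakly dominates.

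For each item $v$, EPOL runs POMC on $f(\,\cdot\cup v)-f(v)$ with budget $B-c(v)$ and adds $v$ to the result. It returns the best feasible set obtained.

Let $P_{max}$ bound the size of every population during a run. For integer costs we may take $P_{max}=B+1$.

**Theorem 2.3** (Liu & Qian, 2025). *For submodular $f$, POMC reaches ratio $1/2$ within $enBP_{max}/\delta$ expected iterations, and EPOL reaches $0.6174$ within $en^2BP_{max}/\delta$.*

### 2.2. The Threshold

Fix $k\ge0$ and $\gamma\in[0,1]$. A *profile* is a list $a_1\ge\dots\ge a_K>0$ with $K\ge k+2$, and $|a|=\sum_i a_i$. It stands for the costs of an optimal solution.

A *state* is a pair $(b,Q)$ with $b\ge0$, $Q\subseteq\{1,\dots,K\}$ and $|Q|\le k$. Here $b$ is the unspent budget. The *tagged* indices $Q$ stand for optimal items known to be in the current solution. Let $Q\oplus i$ consist of the $k$ smallest elements of $Q\cup\{i\}$, or all of them if there are fewer than $k$.

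*Move $i$* is legal if $i\notin Q$ and $a_i\le b$, and it leads to $(b-a_i,Q\oplus i)$. A state is *open* if every $i\notin Q$ is legal. For a function $\Phi$ on states, $\Phi_i$ denotes its value after move $i$. Put $d=K-|Q|\ge2$.

**Definition 2.4.** Define $W=W^\gamma$ recursively by

$$W(b,Q)=\max\Big\{0,\ \max_{i\text{ legal}}W_i,\ \frac{1+\sum_{i\notin Q}W_i}{d-\gamma}\Big\}, \tag{4}$$

where the last term is present only at open states. The thresholds are

$$\theta_k(\gamma)=\inf_a W^\gamma(|a|,\emptyset),\qquad \rho_k(\gamma)=1-\frac1{1+\gamma\,\theta_k(\gamma)}.$$

The recursion terminates because each move lowers $b$ by at least $a_K$. At an open state, write

$$D\Phi=\sum_{i\notin Q}(\Phi-\Phi_i)-\gamma\Phi .$$

Then $D\Phi\ge1$ is equivalent to $\Phi\ge(1+\sum_{i\notin Q}\Phi_i)/(d-\gamma)$. In particular, $DW\ge1$ at every open state.

**Lemma 2.5.**

(a) *$W(b,Q)$ is nondecreasing in $b$.*

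(b) *The infimum defining $\theta_k(\gamma)$ may be restricted to integer profiles.*

(c) *$1+\gamma W^\gamma\ge e^{\gamma W^0}$ at every state.*

(d) *Let $\Phi\ge0$ be defined on the states reachable from $(|a|,\emptyset)$. If no legal move increases $\Phi$ and $D\Phi\ge1$ at all open states, then $W\le\Phi$. If every state with $\Phi>0$ is open and has $D\Phi\le1$, then $W\ge\Phi$.*

*Proof.* Parts (a) and (d) follow from Eq. (4) by induction on $\lfloor b/a_K\rfloor$. So does (c). For the last term of Eq. (4), convexity and $1/(1-x)\ge e^x$ give

$$1+\gamma\,\frac{1+\sum_i W_i^\gamma}{d-\gamma}=\frac{\sum_i(1+\gamma W_i^\gamma)}{d-\gamma}\ge\frac{\exp(\frac\gamma d\sum_i W^0_i)}{1-\gamma/d}\ge\exp\Big(\gamma\,\frac{1+\sum_i W_i^0}{d}\Big).$$

For (b), note that $W(|a|,\emptyset)$ depends only on which vectors $x\in\mathbb N^K$ satisfy $\sum_i x_ia_i\le|a|$. This pattern is determined by the finitely many $x$ with $\sum_i x_i\le\lfloor|a|/a_K\rfloor+1$. Together with $a_1\ge\dots\ge a_K>0$, these conditions form a finite homogeneous system of strict and non-strict linear inequalities in $a$, with integer coefficients. The system has a real solution, so it has an integer one. $\square$

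## 3. Lower Bounds on the Number of Evaluations

In all three theorems, the costs and budget of the hard instances do not depend on $n$.

**Theorem 3.1.** *Let $k\ge0$ and $\gamma\in(0,1]$. Every ratio above $\rho_k(\gamma)$ needs $\Omega(n^{k+2})$ evaluations on $\gamma$-anchored instances with integer costs.*

**Theorem 3.2.** *The following hold on $\gamma$-weakly submodular instances with integer costs.*

(a) *For every $k\ge0$ and $\eta>0$ there is $\gamma_0>0$ such that, for all $\gamma\le\gamma_0$, the ratio $(\theta_k(0)+\eta)\gamma$ needs $\Omega(n^{k+2})$ evaluations.*

(b) *For every $\gamma\le1/2$, some ratio below $1-e^{-\gamma}$ needs $\Omega(n^2)$ evaluations, already for $B=5$.*

**Theorem 3.3.** *Let $t\in(0,1)$. Consider submodular instances in which some optimal solution $X^*$ contains an item of value $t\,f(X^*)$. Every ratio above $1-(1-t)e^{t-1}$ needs $\Omega(n^2)$ evaluations on these instances.*

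On the instances of Theorem 3.3, EPOL guesses the heavy item and obtains at least $t+(1-t)/2=(1+t)/2$, by Theorem 2.3. This exceeds the bound exactly when $t>1-\ln2\approx0.307$. That range includes the case $1/3\le t<1$ in Liu and Qian's analysis of EPOL.

The proofs hide the optimum among look-alike items, a method due to Nemhauser and Wolsey (1978) and used for weakly submodular functions by Harshaw et al. (2019). Our addition is to build the visible function from $W$. It stops growing once some optimal item no longer fits, because that item's infeasible marginal gain then satisfies Eq. (3) on its own.

Given a profile $a$, split $V$ into classes $V_1,\dots,V_K$, each with at least $\lfloor n/K\rfloor$ items. Items of $V_i$ cost $a_i$, and $B=|a|$. A *hidden set* is a set $O=\{o_1,\dots,o_K\}$ with $o_i\in V_i$. It is always feasible.

**Lemma 3.4.** *Let $K,L,r,\rho$ be constants. For each hidden set $O$, let $f_O\le1$ be an objective with $f_O(O)=1$. Suppose a function $\bar f$, independent of $O$, is at most $\rho$ on feasible sets. Suppose also that $f_O(Z)=\bar f(Z)$ unless $|Z|\le L$ and $|Z\cap O|\ge r$. Then every ratio above $\rho$ needs $\Omega(n^r)$ evaluations on these instances.*

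*Proof.* Choose the $o_i$ uniformly and independently. Fix the algorithm's random bits and run it on $\bar f$. Its $q$ queries and its output do not depend on $O$. Each of these sets is exceptional with probability at most $\binom Kr(L/\lfloor n/K\rfloor)^r$. If none is exceptional, the run on $f_O$ is identical and returns value at most $\rho$. So the expected value is at most $\rho+O((q+1)/n^r)$ on average over $O$, and hence for some $O$. $\square$

For a feasible set $Z$, let $Q(Z)$ consist of the $k$ smallest indices of classes that meet $Z$, or all of them if there are fewer. Put

$$w(Z)=W\big(B-c(Z),Q(Z)\big).$$

The function $w$ cannot depend on which items of $Z$ are hidden. The next lemma shows that it satisfies the required inequality whichever $k$ or fewer they are.

**Lemma 3.5.** *The function $w$ is nonincreasing on feasible sets. Moreover, if $|X\cap O|\le k$ and $X\cup o$ is feasible for every $o\in O\setminus X$, then*

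$$\sum_{o\in O\setminus X}\big(w(X)-w(X\cup o)\big)\ge1+\gamma\,w(X).$$

*Proof.* Let $X$ be feasible, $b=B-c(X)$ and $Q=Q(X)$. If $a_i\le b$, adding a new item of $V_i$ lowers $w$ by

$$\Delta_i=W(b,Q)-W(b-a_i,Q\oplus i).$$

We have $\Delta_i\ge0$, by Eq. (4) when $i\notin Q$ and by Lemma 2.5(a) when $i\in Q$. This proves the first claim.

Let $R=\{i:o_i\in X\}$. All classes in $R$ meet $X$, and $|R|\le k$. Hence $|R|\le|Q|$, and each $j\in R\setminus Q$ can be matched to a distinct $i\in Q\setminus R$ with $i<j$.

For such a pair, $a_j\le a_i\le b$ and $Q\oplus i=Q\oplus j=Q$. Lemma 2.5(a) then gives $\Delta_j\le\Delta_i$. Every index outside $R$ has cost at most $b$ by assumption, so $(b,Q)$ is open. Therefore

$$\sum_{i\notin R}\Delta_i\ge\sum_{i\notin Q}\Delta_i\ge1+\gamma W(b,Q).\qquad\square$$

**Proof of Theorem 3.1.** Take an integer profile and let $U_0=1+\gamma w(\emptyset)$. Define

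$$f_O(Z)=\begin{cases}1-\dfrac{1+\gamma w(Z)}{U_0},& Z\text{ feasible and }|Z\cap O|\le k+1,\\[2mm] 1,&\text{otherwise.}\end{cases}$$

This function is monotone by Lemma 3.5, and $f_O(\emptyset)=0$. Since $K\ge k+2$, we have $f_O(O)=1$, so $O$ is optimal.

We verify Eq. (3) with $X^*=O$. It is immediate if $f_O(X)=1$ or if $f_O(X\cup o)=1$ for some $o\in O$. Otherwise $|X\cap O|\le k$ and every $X\cup o$ is feasible. Lemma 3.5 then gives

$$\sum_{o\in O\setminus X}f_O(o\mid X)\ge\frac{\gamma\,(1+\gamma w(X))}{U_0}=\gamma\,\big(1-f_O(X)\big).$$

Define $\bar f$ in the same way, but without the condition on $|Z\cap O|$. Lemma 3.4 applies with $L=B$, $r=k+2$ and $\rho=1-1/U_0$. By Lemma 2.5(b), the profile can be chosen so that $\rho$ is arbitrarily close to $\rho_k(\gamma)$. $\square$

To obtain Eq. (2), the jumps to the value $1$ must be replaced by bounded increments. This costs only $O(\gamma^2)$ in the ratio.

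**Proof of Theorem 3.2.** Part (b) is proved in Appendix A. For part (a), define $w$ from $W^0$, and fix an integer profile with $w_0:=w(\emptyset)\le\theta_k(0)+\eta/3$. Put

$$\phi(Z)=\begin{cases}w_0-w(Z),& Z\text{ feasible},\\ w_0+|Z|,& Z\text{ infeasible.}\end{cases}$$

All marginal gains of $\phi$ lie in $[0,\Lambda]$, where $\Lambda=w_0+B+1$. A gain is at least $1$ whenever the enlarged set is infeasible.

For $\gamma<1$, let $\epsilon=\gamma(\Lambda+1)/(1-\gamma)$ and

$$g(Z)=\phi(Z)+\epsilon|Z|+\max\{|Z\cap O|-k-1,\,0\}.$$

The marginal gains of $g$ lie in $[\epsilon,\epsilon+\Lambda+1]=[\epsilon,\epsilon/\gamma]$. Set $f_O(Z)=1$ if $O\subseteq Z$, and $f_O(Z)=\min\{1,\gamma g(Z)\}$ otherwise. This function is monotone and normalized.

We verify Eq. (2) for $X\subsetneq Y$. It is immediate if $f_O(X\cup v)=1$ for some $v\in Y\setminus X$. Otherwise $O\not\subseteq X$, and $f_O(v\mid X)=\gamma\,g(v\mid X)$ for all $v\in Y\setminus X$.

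**Case 1:** $O\not\subseteq Y$. Then $f_O(Y)-f_O(X)\le\gamma\,(g(Y)-g(X))\le\epsilon\,|Y\setminus X|$. The left side of Eq. (2) is at least $\gamma\epsilon\,|Y\setminus X|$, as required.

**Case 2:** $O\subseteq Y$. It suffices to show that $\sum_{o\in O\setminus X}g(o\mid X)\ge1$. If $|X\cap O|\ge k+1$, or if some $X\cup o$ is infeasible, a single term is at least $1$. Otherwise the bound is Lemma 3.5 for $W^0$.

Now let $\bar f(Z)=\min\{1,\gamma(\phi(Z)+\epsilon|Z|)\}$. Both $\bar f$ and $f_O$ equal $1$ on sets with more than $L=\max\{B,1/\gamma\}$ items. They also agree whenever $|Z\cap O|\le k+1$.

On feasible sets, $\bar f\le\gamma(w_0+\epsilon B)$. The profile is fixed, so $\epsilon B\le\eta/3$ for all small $\gamma$. Lemma 3.4 with $r=k+2$ finishes the proof. $\square$

**Proof of Theorem 3.3.** We compare disjoint events with independent ones, as in standard hardness results for coverage (Feige, 1998). Fix a small $\eta>0$ and a large $K$. Put

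$$\pi_1=\frac t{1+\eta},\qquad \pi_2=\dots=\pi_K=\frac{1-\pi_1}{K-1},\qquad a_i=-\ln(1-\pi_i).$$

Associate with each item of $V_i$ an event of probability $\pi_i$. The events of the hidden items partition the probability space. All other events are independent of each other and of this partition.

Let $g(Z)$ be the probability of the union of the events in $Z$. Then

$$1-g(Z)=e^{-c(Z\setminus O)}\Big(1-\sum_{o_i\in Z}\pi_i\Big)\le e^{-c(Z)},$$

with equality when $|Z\cap O|\le1$. The function $f_O=\min\{1,(1+\eta)g\}$ is monotone and submodular, with $f_O(O)=1$ and $f_O(o_1)=t$.

Let $\bar f(Z)=\min\{1,(1+\eta)(1-e^{-c(Z)})\}$. It agrees with $f_O$ when $|Z\cap O|\le1$, and both equal $1$ once $|Z|$ exceeds a constant. On feasible sets, $\bar f\le(1+\eta)\big(1-\prod_i(1-\pi_i)\big)$. This bound tends to $1-(1-t)e^{t-1}$ as $K\to\infty$ and $\eta\to0$. Lemma 3.4 with $r=2$ finishes the proof. $\square$

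## 4. Pareto Optimization Attains the Thresholds

We now give a matching algorithm, Tagged Pareto Optimization ($\mathrm{TPO}_k$). Like EPOL, it keeps one population for each guess. Unlike EPOL, it lets offspring pass between populations. A guessed item can therefore be added late, or exchanged for a costlier guess. For $k=0$, the algorithm is exactly POMC.

**Algorithm 1** $\mathrm{TPO}_k$

1. For every feasible $A\subseteq V$ with $|A|\le k$, let $P_A=\{A\}$.
2. Repeat the following round until stopped:
   - From each $P_A$, generate and evaluate one offspring as in POMC.
   - Offer each feasible offspring $X$ to every $P_A$ with $A\subseteq X$.
3. Return the best set in any population.

**Theorem 4.1.** *On a $\gamma$-anchored instance, $\mathrm{TPO}_k$ finds a feasible $X$ with $f(X)\ge\rho_k(\gamma)f(X^*)$ within $enBP_{max}/\delta$ expected rounds. Each round makes $O(n^k)$ evaluations. Moreover, $\rho_k(\gamma)\ge1-e^{-\gamma\theta_k(0)}$.*

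The proof adapts the progress argument of Qian et al. (2017) and Liu and Qian (2025), with their closed-form target value replaced by $W$.

*Proof.* The last claim is Lemma 2.5(c). Scale $f$ so that $f(X^*)=1$, and list $X^*=\{o_1,\dots,o_K\}$ by nonincreasing cost.

If $K\le k$, then $X^*$ is present from the start. Suppose $K=k+1$, and let $A=X^*\setminus o_K$. All other supersets of $A$ cost more than $A$, so $A$ never leaves $P_A$. It produces $X^*$ with probability at least $1/(enP_{max})$ in each round, and we are done.

Now assume $K\ge k+2$, and use the profile $a_i=c(o_i)$. Write $U=1+\gamma W$ and $U_0=U(|a|,\emptyset)$. Call a state $(b,Q)$ *witnessed* if the population for $A=\{o_i:i\in Q\}$ contains a set $X$ with

$$c(X)\le|a|-b\qquad\text{and}\qquad1-f(X)\le U(b,Q)/U_0 .$$

The empty set witnesses $(|a|,\emptyset)$. A witnessed state stays witnessed, because a set is removed only by one that weakly dominates it. If a witnessed state has $W=0$, its witness has $f(X)\ge1-1/U_0\ge\rho_k(\gamma)$, as required.

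Suppose a witnessed state has $W>0$, and let $X$ be its current witness. We claim that some legal move $i$ satisfies

$$1-f(X\cup o_i)\le U_i/U_0. \tag{5}$$

If the second term of Eq. (4) attains the maximum, then $U=U_i$ for some legal $i$. The claim then follows from monotonicity.

Otherwise the state is open and $(d-\gamma)U=\sum_{i\notin Q}U_i$. Since $X$ contains $o_i$ for every $i\in Q$, Eq. (3) gives

$$\sum_{i\notin Q}\big(1-f(X\cup o_i)\big)\le(d-\gamma)\big(1-f(X)\big)\le\sum_{i\notin Q}U_i/U_0 .$$

So some $i\notin Q$ satisfies Eq. (5).

The set $X\cup o_i$ costs at most $|a|-(b-a_i)\le B$, and it contains $o_j$ for every $j\in Q\oplus i$. Once it is generated and offered, the state $(b-a_i,Q\oplus i)$ is witnessed.

Generating this set requires selecting $X$ and then making one specified flip, or no flip if $o_i\in X$. This happens with probability at least $1/(enP_{max})$ in each round. Each such step lowers $b$ by at least $\delta$, so a state with $W=0$ is witnessed after at most $B/\delta$ steps. $\square$

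For integer costs, the expected number of evaluations is $O(n^{k+1}B^2)$. Stopping after $\log n$ times the bound in Theorem 4.1 succeeds with probability $1-o(1)$, by Markov's inequality. Combining this with Theorems 3.1 and 3.2 gives the following.

**Corollary 4.2.** *Consider integer costs, and algorithms that make $o(n^{k+2})$ evaluations for each fixed budget. On $\gamma$-anchored instances, the supremum of the ratios they can guarantee for all budgets is exactly $\rho_k(\gamma)$. On $\gamma$-weakly submodular instances, it is $(\theta_k(0)+o(1))\gamma$ as $\gamma\to0$. Both are achieved by $\mathrm{TPO}_k$.*

## 5. Values of the Thresholds

Let $H_m=1+\frac12+\dots+\frac1m$ and $J_r(z)=\int_0^{\max\{z,0\}}e^{(\gamma-r)x}\,dx$.

**Theorem 5.1.**

(a) *$\theta_k(0)\ge\min\{1,H_{k+1}/2\}$. Also, $\rho_0(\gamma)\ge\gamma/2$ for $\gamma\in(0,1]$.*

(b) *For $\gamma\in[0,1]$, we have $\theta_0(\gamma)\le J_1(1)$ and $\theta_1(\gamma)\le2J_1(1)-2J_2(1)+J_2(2)$.*

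(c) *For $\gamma\in(0,1]$, we have $\rho_k(\gamma)\le1-e^{-\gamma}$. The inequality is strict for $k\le1$ and is an equality for $k\ge3$.*

At $\gamma=0$, part (b) gives

$$\theta_0(0)\le1-\tfrac1e<0.6322,\qquad\theta_1(0)\le\tfrac32-\tfrac2e+\tfrac1{e^2}-\tfrac1{2e^4}<0.8905 .$$

At $\gamma=1$, it gives $\theta_0(1)\le1$ and $\theta_1(1)\le1+2/e-1/e^2$. Together with part (a), this yields $\rho_0(1)=1/2$ and $\rho_1(1)<0.6155$. Lemma 2.5(c) supplies the remaining entries of Table 1.

These values show what each guarantee in Theorem 2.3 depends on. The ratio $1/2$ follows from Eq. (3) alone, and it is all that any subquadratic algorithm can derive from that inequality. The ratio $0.6174$ cannot be derived from Eq. (3) alone by any subcubic algorithm.

Each part of the proof applies Lemma 2.5(d) to an explicit potential.

**Proof of (a).** Let $m=k+1$. Call the indices $1,\dots,m$ *large* and the others *small*. Put $s=\sum_{i>m}a_i>0$ and $\kappa=\min\{a_m,s\}$.

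For a state $(b,Q)$, let $\ell\le k$ be the number of large indices in $Q$. Define

$$y=b-\sum_{i\le m,\ i\notin Q}a_i .$$

Initially $\ell=0$ and $y=s$. Moves change $(\ell,y)$ as follows.

- A small move $i$ keeps $\ell$ and lowers $y$ by $a_i$.
- If $\ell<k$, each of the $m-\ell$ large moves raises $\ell$ by one and keeps $y$.
- If $\ell=k$, the only large move leaves index $m$ untagged. It keeps $\ell$ and lowers $y$ by $a_m$.

Hence $y\le s$ at all reachable states. There are $k-\ell+1$ untagged large indices, each of cost at least $a_m$. So the state is open whenever $y+(k-\ell)a_m\ge0$.

Take $\gamma=0$ and

$$\Phi=\frac{\max\{y+\kappa(H_{m-\ell}-1),\,0\}}{s+\kappa}.$$

Since $H_{m-\ell}-1\le k-\ell$, every state with $\Phi>0$ is open.

The small moves lower the numerator by at most $s$ in total. If $\ell<k$, each large move lowers it by at most $\kappa/(m-\ell)$. If $\ell=k$, the large move lowers it by at most $\min\{a_m,y\}\le\kappa$. Thus $D\Phi\le1$, and

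$$W^0(|a|,\emptyset)\ge1+\frac{\kappa}{s+\kappa}(H_m-2)\ge\min\{1,H_m/2\},$$

where the last step uses $\kappa\le s$.

For $k=0$ and general $\gamma$, take $\Phi=\lambda\max\{y,0\}/s$ with $\lambda=1/(2-\gamma)$. This mirrors the analysis of Greedy$^+$. The large move lowers $\Phi$ by at most $\Phi\le\lambda$, and the small moves lower it by at most $\lambda$ in total. So $D\Phi\le(1-\gamma)\Phi+\lambda\le1$. Hence $\theta_0(\gamma)\ge\lambda$, which is equivalent to $\rho_0(\gamma)\ge\gamma/2$. $\square$

**Proof of (b).** For $k\in\{0,1\}$, take $k+1$ large items of cost $j$ and $j-1$ items of cost $1$. Put $z=(b-j+1)/j$. Initially $z=k+1$. A large move lowers $z$ by $1$, and a unit move lowers it by $1/j$. Some large index is always untagged, so a state is open exactly when $z>0$.

If $k=0$, or if a large index is tagged, then $z\le1$ and we set $\Phi=J_1(z)$. In the remaining case we set

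$$\Phi=G(z):=2J_1(z-1)-2J_2(z-1)+J_2(z).$$

The functions $J_1$, $J_2$ and $J_1-J_2$ are nonnegative and nondecreasing. Hence $G$ is nondecreasing and $G(z)\ge J_1(z-1)$. So no legal move increases $\Phi$.

For $z>0$ we have $J_r'=1+(\gamma-r)J_r$. Using left derivatives, this gives

$$J_1(z)+J_1'(z)-\gamma J_1(z)=1,\qquad 2\big(G(z)-J_1(z-1)\big)+G'(z)-\gamma G(z)=1 .$$

An open state has $j-1$ or $j-2$ unit moves. Each lowers $\Phi$ by $\Phi'(z)/j+O(1/j^2)$, because the breakpoints $0$ and $1$ are multiples of $1/j$. The two identities therefore give $D\Phi\ge1-C/j$ for an absolute constant $C$.

Since $D$ is linear, Lemma 2.5(d) applies to $\Phi/(1-C/j)$. Letting $j\to\infty$ gives $\theta_0(\gamma)\le J_1(1)$ and $\theta_1(\gamma)\le G(2)$. $\square$

**Proof of (c).** Take $K$ unit costs, and define $\Phi$ by $1+\gamma\Phi=(1-\gamma/(K-k))^{-b}$. Since $d\ge K-k$, we have $D\Phi\ge1$ at open states. Letting $K\to\infty$ gives $1+\gamma\theta_k(\gamma)\le e^\gamma$, that is, $\rho_k(\gamma)\le1-e^{-\gamma}$.

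For $k\ge3$, equality follows from part (a), Lemma 2.5(c) and $H_4>2$.

For strictness, it suffices to show that both bounds in (b) are below $\int_0^1e^{\gamma x}dx=(e^\gamma-1)/\gamma$. This is clear for $J_1(1)$. For $G(2)$,

$$e^{-\gamma}\Big(\int_0^1e^{\gamma x}dx-G(2)\Big)=\int_0^1e^{\gamma(x-1)}(1-e^{-x})^2dx-\int_1^2e^{\gamma(x-1)}e^{-2x}dx .$$

The right side decreases in $\gamma$. At $\gamma=1$ it equals $e^{-1}(e-2-2/e+1/e^2)>0$. $\square$

## 6. Conclusion

When submodularity is relaxed, the factor $n$ paid for a guess can be unavoidable. For anchored instances with bounded integer budgets, Pareto optimization extracts the best possible ratio from each additional factor of $n$. For the standard submodularity ratio, it does so to first order in $\gamma$.

Three questions remain open. We characterize $\theta_0(0)$ and $\theta_1(0)$ exactly but only bound their numerical values. We do not know whether two guesses already give $1-e^{-\gamma}$. Finally, for the standard submodularity ratio we have no superlinear lower bound below $1-e^{-\gamma}$ when $1/2<\gamma<1$.

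## A. Omitted Proof of Theorem 3.2(b)

Use the profile $(3,2)$, so that $B=5$. Put

$$u=1-\frac\gamma2,\quad \mu=\frac{2u^2}{1+u+u\gamma^2/2},\quad \sigma=\frac{\mu\gamma^2}2,\quad p=1-\mu-\sigma,\quad q=1-\frac\mu u .$$

Direct substitution gives $p+q=\gamma$. We have $p\ge q$ because $1+\gamma^2/2\le1/u$. Since $\gamma\le1/2$,

$$q=\frac{1-u+u\gamma^2/2}{1+u+u\gamma^2/2}\ge\frac\gamma4\ge\frac{\gamma^2}2 .$$

Choose an integer $L\ge3$ with $Lq\ge1$ and $(L-1)\sigma\ge1$.

Let $f_O(\emptyset)=0$. Give singletons the value $p$ in $V_1$ and the value $q$ in $V_2$. For $|Z|\ge2$, let $f_O(Z)=1$ if $O\subseteq Z$, or $|Z\cap V_1|\ge2$, or $|Z|\ge L$. Otherwise let $f_O(Z)=1-\mu u^{|Z|-2}$. This function is monotone.

To verify Eq. (2), we may assume that $|Y\setminus X|\ge2$ and that $f_O(X\cup v)<1$ for all $v\in Y\setminus X$.

**Case 1:** $X=\emptyset$. If $Y$ meets $V_1$, the left side is at least $p+q=\gamma$. Otherwise it equals $|Y|q$, which is at least $1$ if $|Y|\ge L$. If $|Y|<L$, then $f_O(Y)\le q+(|Y|-1)\gamma/2\le|Y|q/\gamma$.

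**Case 2:** $X$ is a single item of $V_1$. Our assumption forces $Y\setminus X\subseteq V_2$ and $O\not\subseteq Y$. The left side equals $|Y\setminus X|\,\sigma$, which is at least $1$ if $|Y|\ge L$. If $|Y|<L$, add the items of $Y\setminus X$ one at a time. Each gains at most $\mu\gamma/2=\sigma/\gamma$.

**Case 3:** any other $X$. Every marginal gain at $X$ is at least $(\gamma/2)(1-f_O(X))$, so two of them suffice.

Define $\bar f$ by dropping the condition $O\subseteq Z$. It is at most $1-\mu$ on feasible sets. By Lemma 3.4 with $r=2$, every ratio above $1-\mu$ needs $\Omega(n^2)$ evaluations.

It remains to show that $\mu>e^{-\gamma}$. The power series of $1/\mu$ in $\gamma$ has nonnegative coefficients and begins with $1+3\gamma/4$. Its value at $\gamma=1/2$ is $59/36$. Hence $(1/\mu-1)/\gamma$ is convex and lies below its chord on $(0,1/2]$:

$$\frac{1/\mu-1}{\gamma}\le\frac34+\frac{19}{18}\gamma<1+\frac\gamma2+\frac{\gamma^2}6\le\frac{e^\gamma-1}\gamma .$$

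The strict inequality holds because the difference $\frac14-\frac59\gamma+\frac16\gamma^2$ decreases on this interval and equals $1/72$ at $\gamma=1/2$. $\square$
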